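\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Coefficient Size of Encrypted Controllers for Continuous-Time SISO Systems under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large the integer coefficients of an encrypted controller must be as the sampling interval $h$ tends to zero. The plant is controllable, observable, single-input single-output (SISO) and of order $n\ge2$. The controller is linear, time-invariant and strictly proper. Its state is decrypted, divided by one static gain and re-encrypted at every step, as in the observer-based scheme of Nguyen \emph{et al.} Its \emph{height} is the larger of this gain and the maximal absolute row sum of its integer matrices; the resolution of the signals is not counted. For an unstable plant and a fixed observer gain, the observer-based scheme needs height $\Omega(h^{-2})$. We prove that, with $n$ controller states, the optimal worst-case height is $\Theta(h^{-(n-1)/(n+1)})$ if the gain is an integer, and $\Theta(h^{-(n-1)/(n+3)})$ if the gain is real and $n\ge3$. The upper bounds hold for every plant. The lower bounds hold on an open set of plants and for all controllers of the class. With $N\ge n$ states, the worst-case exponent lies between $(n-1)/(N+1)$ and $(n-1)/N$ for integer gains, and is of order $n^2/N^2$ for real gains and $n\ge3$.
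\end{abstract}

\section{Introduction}
Homomorphic encryption lets a remote server evaluate a control law without seeing its signals or parameters \cite{KF}. The server works with integers, so the controller matrices are multiplied by a static quantization gain and rounded. The resulting integers multiply every encrypted signal, and it is desirable to keep them small.

Nguyen \emph{et al.} \cite{source} analyzed this rounding for a continuous-time plant with an observer-based controller. They gave linear matrix inequalities and a bound on the static gain $\Lambda$ that together guarantee stability at a given sampling interval $h$. Sufficient conditions on the quantization gains of dynamic-key schemes appear in \cite{PK}. Another line of work makes the state matrix integer, by feeding back the re-encrypted input \cite{KSH} or by raising the controller order \cite{LLK}; the latter construction leaves the numerator real. In the finite-word-length literature, the difficulty caused by fast sampling is classical \cite{MG}, and realizations of a given controller are optimized for sensitivity or dynamic range \cite{MAG,WCLC}. Recently, \cite{ACNT,Liu} constructed plants of growing dimension whose stabilizing static gains need superpolynomially many bits.

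Two questions remain. First, a sufficient condition for one design does not tell how small the integers of another design could be. We know of no lower bound in terms of $h$ that covers all transfer functions, realizations and orders. Second, the achievable rate is unknown. The scheme of \cite{source} encrypts integers of size $\Lambda^2=\Omega(h^{-2})$ (Remark~\ref{rem:source}). Merging its matrices before rounding gives the familiar rate $O(h^{-1})$, at which one unit of rounding is comparable with the motion of the plant in one step. We show that this rate is not optimal either.

The contributions below concern minimal SISO plants of order $n\ge2$, the controller class of Section~\ref{sec:form}, and the limit $h\to0$.
\begin{itemize}
\item[1)] We prove lower bounds on the height of every stabilizing controller of the class, at every order (Theorem~\ref{thm:lower}). Since \cite{source} allows any positive real gain, integer and real gains are both treated.
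\item[2)] At the order $N=n$ used in \cite{source}, we construct for every plant controllers that meet the worst-case lower bounds up to constants (Theorem~\ref{thm:full}). The sharp exponents are $(n-1)/(n+1)$ for integer gains and, when $n\ge3$, $(n-1)/(n+3)$ for real gains.
\item[3)] We bound the benefit of additional states (Theorems~\ref{thm:int} and \ref{thm:real}). For the worst-case plants with $n\ge3$, keeping the height below a sufficiently large constant takes $\Theta(\log(1/h))$ states with an integer gain, but only $\Theta(\sqrt{\log(1/h)})$ states with a real gain.
\end{itemize}

Several ingredients are known. The sign argument in Theorem~\ref{thm:lower} is that of parity interlacing \cite{YBL}, applied to the zeros of the controller. It is combined with Liouville's argument and Mahler's discriminant argument \cite{Mahler}. The real-gain case of Theorem~\ref{thm:full} is a matrix version of the unimodular substitutions that produce root clusters of integer polynomials; see \cite{Evertse,BM} for such clusters. The quadratic dependence on $N$ in Theorem~\ref{thm:real} comes from the mechanism of Mignotte's polynomials \cite{Mignotte}, which Abrams \emph{et al.} \cite{ALPS} used to construct integer matrices with two very close eigenvalues.

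\textbf{Notations:} The symbol $\rnd{\cdot}$ denotes entrywise rounding, $\|\cdot\|$ the maximal absolute row sum, $\rho(\cdot)$ the spectral radius, $\adj$ the adjugate, and $e_j$ the $j$th unit vector. A superscript $+$ denotes the value at the next sampling instant. Logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ may depend on the plant, but not on $h$ or $N$. The complex variables $z,w,s$ are always related by $z=1+w=1+hs$.

\section{Preliminaries}

\subsection{Sampled plant}
Consider the controllable and observable SISO system
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,\quad n\ge2.
\end{equation}
Its transfer function is $b(s)/a(s)$, where $a(s)=\det(sI-A)$ and $b(s)=C\adj(sI-A)B$ are coprime. The input is held constant between the instants $t_k=kh$. Let $A_d=e^{Ah}$, $B_d=\int_0^he^{A\tau}B\,d\tau$, and
\[
A_h=\frac{A_d-I}{h},\quad B_h=\frac{B_d}{h},\quad a_h(s)=\det(sI-A_h),\quad b_h(s)=C\adj(sI-A_h)B_h .
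\]
The sampled transfer function is $b_h(s)/a_h(s)$, and $(A_h,B_h,a_h,b_h)\to(A,B,a,b)$ as $h\to0$. We will use that, for integers $k\ge0$,
\begin{equation}\label{outside}
|z|\ge1\quad\Longrightarrow\quad \operatorname{Re}s\ge-h|s|^2/2\quad\text{and}\quad|1-z^{-k}|\le k|w|.
\end{equation}

\begin{Definition}\label{def:index}
Let $\nu$ be the largest integer for which $a$ has real zeros $0<\alpha_0<\dots<\alpha_\nu$ with $b(\alpha_{i-1})b(\alpha_i)<0$ for $1\le i\le\nu$. Put $\nu=0$ if $a$ has no positive zero. Let $\mu$ be the least order of a proper continuous-time linear controller that stabilizes \eqref{plant}. The plant is \emph{interlaced} if
\[
\frac{b(s)}{a(s)}=\sum_{i=0}^{n-1}\frac{\varrho_i}{s-\alpha_i},\qquad \varrho_i>0,\quad 0<\alpha_0<\dots<\alpha_{n-1}.
\]
\end{Definition}

Pole placement gives $\mu\le n-1$. Interlaced plants form an open set, and they have $\nu=n-1$ because $b(\alpha_i)=\varrho_ia'(\alpha_i)$.

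\subsection{Integer polynomials}
The Mahler measure of $f(y)=\ell\prod_{i=1}^d(y-y_i)$ is $\mathcal M(f)=|\ell|\prod_i\max\{1,|y_i|\}$. It is multiplicative, and Jensen's formula gives $\mathcal M(f)\le\max_{|y|=1}|f(y)|$. If $f\in\Z[y]$ has $d\ge2$ zeros, all simple, its discriminant $\ell^{2d-2}\prod_{i<j}(y_i-y_j)^2$ is a nonzero integer.

\section{Encrypted Controllers and Their Height}\label{sec:form}

\subsection{Controller class}
The server holds encryptions of $M\in\Z^{N\times N}$, $g\in\Z^{N}$ and $c\in\Z^{1\times N}$. It receives the quantized state and measurement in encrypted form and returns the integer products. The plant side decrypts them, rescales them and re-encrypts the new state. As in \cite{source}, decryption is assumed exact. With $Q_\Theta(x)=\rnd{\Theta x}/\Theta$, the controller is
\begin{equation}\label{ctrl}
\begin{aligned}
\chi(t_{k+1})&=\Gamma^{-1}\big(M\,Q_{\Lambda_k}(\chi(t_k))+g\,Q_{\Lambda_k}(\sigma_yy(t_k))\big),\\
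u(t)&=\sigma_u\,c\,Q_{\Lambda_k}(\chi(t_k)),\qquad t\in[t_k,t_{k+1}).
\end{aligned}
\end{equation}
Here $\Gamma>0$ is the static gain, $\Lambda_k>0$ are the signal gains, and $\sigma_y,\sigma_u$ are arbitrary real sensor and actuator scales. Our constructions use $\sigma_y=1$.

\begin{Definition}
The \emph{height} of \eqref{ctrl} is
$H=\max\left\{\Gamma,\ \left\|\begin{bmatrix}M&g\\c&0\end{bmatrix}\right\|\right\}$.
\end{Definition}

\subsection{Closed-loop formulation}
Let
\[
\mathcal A=\begin{bmatrix}A_d&\sigma_uB_dc\\ \sigma_ygC/\Gamma&M/\Gamma\end{bmatrix}.
\]

\begin{Lemma}\label{lem:loop}
If $\rho(\mathcal A)<1$ and $\sum_k\Lambda_k^{-2}<\infty$, every solution of \eqref{plant}, \eqref{ctrl} tends to zero and $x$ is square integrable. If $\rho(\mathcal A)>1$ and $\inf_k\Lambda_k>0$, some solution is unbounded.
\end{Lemma}
\textit{Proof:} The joint sampled state satisfies $X_{k+1}=\mathcal AX_k+\epsilon_k$, where $\|\epsilon_k\|$ is at most a constant times $1/\Lambda_k$. In the first case $(X_k)$ is square summable, and on $[t_k,t_{k+1}]$ the norm of $x$ is at most a constant times $\|X_k\|+1/\Lambda_k$. In the second case, a left eigenvector $v$ of maximal eigenvalue modulus gives $|vX_{k+1}|\ge\rho(\mathcal A)|vX_k|-\sup_j|v\epsilon_j|$. This diverges when $|vX_0|$ is large. \eop

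We call \eqref{ctrl} \emph{stabilizing} if $\rho(\mathcal A)<1$. Such a controller works under the same condition $\sum_k\Lambda_k^{-2}<\infty$ as in \cite{source}. Our lower bounds assume only $\rho(\mathcal A)\le1$, so they cover every controller that keeps all solutions bounded under this condition.

Let $H_\Z(h,N)$ and $H_\R(h,N)$ be the infima of the heights of stabilizing controllers of order $N$ with integer and real $\Gamma$, respectively. Then $H_\R\le H_\Z$. Both are nonincreasing in $N$, since idle states can be added.

\begin{Remark}\label{rem:source}
Let $K,L$ be the feedback and observer gains, and $L_d=\int_0^he^{A\tau}L\,d\tau$. The controller of \cite{source} is \eqref{ctrl} with $N=n$, $\Gamma=\Lambda^2$, $\sigma_y=\Lambda$, $\sigma_u=1/\Lambda$ and
\[
g=\rnd{\Lambda L_d},\qquad c=\rnd{\Lambda K},\qquad M=\rnd{\Lambda^2A_d}+\rnd{\Lambda B_d}c-g\rnd{\Lambda C}.
\]
If $A$ is not Hurwitz, stabilization requires $g\ne0$, hence $\Lambda\ge1/(2\|L_d\|)$. For fixed $L$, both $H$ and the diagonal entries of $\rnd{\Lambda^2A_d}$ are therefore $\Omega(h^{-2})$.
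\end{Remark}

\begin{Remark}
The height does not include the signal gains $\Lambda_k$, which are unbounded in the convergence result of \cite{source} and here. We make no claim about the ciphertext modulus. The lower bounds also depend on the interface \eqref{ctrl}. They do not cover a plant side that applies several different gains to the state, or that stores the state and adds increments to it as in the delta form \cite{MG}.
\end{Remark}

\section{Lower Bounds and Constructions}

\subsection{Lower bounds for every order}

\begin{Theorem}\label{thm:lower}
Suppose $\nu\ge1$ and put $\eta=e^{\alpha_\nu h}-1$. There is $h_0>0$, depending only on the plant, such that the following holds for $h\le h_0$ and every controller \eqref{ctrl} with $\rho(\mathcal A)\le1$. Its order satisfies $N\ge\nu+1$, and:
\begin{itemize}
\item[1)] if $\Gamma$ is an integer, then $H\ge\frac13\,\eta^{-\nu/(N+1)}$;
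\item[2)] if $\nu\ge2$, then $H\ge\frac18\,\eta^{-\nu(\nu-1)/((N-2)(N+3))}$ for any real $\Gamma>0$.
\end{itemize}
\end{Theorem}

\textit{Proof:} Define the integer polynomials $q(\zeta)=\det(\zeta I-M)$ and $p(\zeta)=c\adj(\zeta I-M)g$. Then
\begin{equation}\label{char}
\det(zI-\mathcal A)=h^n\Gamma^{-N}\big[a_h(s)q(\Gamma z)-\sigma_u\sigma_yb_h(s)p(\Gamma z)\big].
\end{equation}
The left side is positive for real $z>1$. Put $z_i=e^{\alpha_ih}$ and $s_i=(z_i-1)/h$, so that $a_h(s_i)=0$. Choose $h_0$ such that, for $h\le h_0$, we have $\eta\le1$ and each $b_h(s_i)$ has the sign of $b(\alpha_i)$. By \eqref{char}, the numbers $p(\Gamma z_i)$ are nonzero and alternate in sign. Hence $p\ne0$, and
\begin{equation}\label{cluster}
p\text{ has at least $\nu$ distinct zeros in }(\Gamma,\ \Gamma+\Gamma\eta).
\end{equation}
In particular $\nu\le\deg p\le N-1$ and $H\ge1$. A determinant is bounded by the product of its absolute row sums, so
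\begin{equation}\label{had}
|p(\zeta)|=\left|\det\begin{bmatrix}\zeta I-M&g\\c&0\end{bmatrix}\right|\le(|\zeta|+H)^{N+1}.
\end{equation}

1) The polynomial $P(w)=p(\Gamma+\Gamma w)$ has integer coefficients, and $\mathcal M(P)\le(3H)^{N+1}$ by \eqref{had}. Its lowest nonzero coefficient is, up to sign, its leading coefficient times the product of its nonzero zeros. By \eqref{cluster}, $\nu$ of these zeros lie in $(0,\eta)$. Thus $1\le\mathcal M(P)\eta^\nu\le(3H)^{N+1}\eta^\nu$.

2) Let $\tilde p\in\Z[\zeta]$ be the primitive squarefree part of $p$. Denote its leading coefficient by $\ell$ and its zeros by $Hy_1,\dots,Hy_d$, where $\nu\le d\le N-1$. By Gauss's lemma $p/\tilde p\in\Z[\zeta]$, so $y\mapsto(p/\tilde p)(Hy)$ has Mahler measure at least one. Together with \eqref{had}, this gives
\[
\mathfrak m:=|\ell|H^d\prod_i\max\{1,|y_i|\}\le\mathcal M\big(p(H\,\cdot)\big)\le(2H)^{N+1}.
\]
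Every pair satisfies $|y_i-y_j|\le2\max\{1,|y_i|\}\max\{1,|y_j|\}$. By \eqref{cluster} and $\Gamma\le H$, at least $\nu(\nu-1)/2$ pairs satisfy $|y_i-y_j|\le\eta$. The discriminant of $\tilde p$ now yields
\begin{align*}
1&\le|\ell|^{2d-2}H^{d(d-1)}\prod_{i<j}|y_i-y_j|^2
\le\mathfrak m^{2d-2}(2/H)^{d(d-1)}\eta^{\nu(\nu-1)}\\
&\le H^{(d-1)(2N+2-d)}\,2^{(d-1)(2N+2+d)}\,\eta^{\nu(\nu-1)}.
\end{align*}
The exponents of $H$ and $2$ increase with $d$ on $[2,N-1]$. At $d=N-1$ they are $(N-2)(N+3)$ and $(N-2)(3N+1)$. Hence $1\le(8H)^{(N-2)(N+3)}\eta^{\nu(\nu-1)}$. \eop

\begin{Remark}
For interlaced plants, the bounds apply to the encrypted integers themselves. Indeed, $b_h$ has a zero in $(s_{n-2},s_{n-1})$, where $a_h<0$. There \eqref{char} gives $q(\Gamma z)<0$. So the monic polynomial $q$ has a zero larger than $\Gamma$, and $\Gamma<\|M\|$.
\end{Remark}

\subsection{Matching constructions with $n$ states}

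\begin{Theorem}\label{thm:full}
For every plant \eqref{plant}, as $h\to0$,
\[
H_\Z(h,n)=O\big(h^{-\frac{n-1}{n+1}}\big),\qquad H_\R(h,n)=O\big(h^{-\frac{n-1}{n+3}}\big).
\]
The second bound is achieved with a rational gain.
\end{Theorem}

At these heights, entrywise rounding perturbs $M/\Gamma$ by much more than $h$. We first find a controller in which only the zero dynamics must be accurate at the scale $h$. We then round in a lattice that preserves the zero dynamics exactly.

Put $m=n-1$. The map $(d,p)\mapsto ad-bp$ sends the real polynomials with $\deg d\le m-1$ and $\deg p\le m$ to those of degree at most $2m$. It is injective by coprimeness, hence bijective. Take the preimage of a Hurwitz polynomial of degree $2m$. Perturb $p$ slightly so that its coefficients are rational, $\deg p=m$ and $p(0)\ne0$. After normalization we obtain
\begin{equation}\label{nominal}
f^\star=a\,d^\star-\kappa\,b\,p^\star,
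\end{equation}
where $f^\star$ is monic and Hurwitz of degree $2m$, $p^\star\in\mathbb Q[s]$ is monic of degree $m$, $p^\star(0)\neq0$, $\deg d^\star\le m-1$ and $\kappa\in\R$.

\begin{Lemma}\label{lem:robust}
Let $T\in\R^{m\times m}$, $r\in\R^m$ and $\psi\in\R^{1\times m}$ satisfy $\det(sI-T)=p^\star$ and $\psi\adj(sI-T)r=-d^\star$. There is $\varepsilon>0$ such that the controller
\begin{equation}\label{normal}
\xi^+=\xi+\begin{bmatrix}hT'&r'\\ \psi'&\varphi'\end{bmatrix}\xi+e_ny,\qquad u=\frac\kappa h\,e_n^\top\xi
\end{equation}
gives a Schur stable sampled loop whenever $0<h<\varepsilon$ and $(T',r',\psi',\varphi')$ is entrywise within $\varepsilon$ of $(T,r,\psi,-2)$.
\end{Lemma}
\textit{Proof:} See Appendix A.

We now choose $T$. Let $S$ be the $m\times m$ matrix with ones on the subdiagonal and zeros elsewhere, and let $W=S-S^2$. For $v\in\Z^m$,
\[
\det(yI-W-ve_m^\top)=y^m-\sum_{k=0}^{m-1}y^{m-1-k}\,e_m^\top W^kv .
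\]
The row $e_m^\top W^k$ equals $e_{m-k}^\top$ plus an integer combination of unit rows with smaller indices. Thus every monic integer polynomial of degree $m$ arises in this way, and its constant term is $-v_1$. Fix a positive integer $D$ with $D^mp^\star(y/D)\in\Z[y]$, and take the $v$ that gives this polynomial. Then $v_1\ne0$. Set
\[
E_1=W+ve_m^\top,\qquad T=E_1/D,\qquad\psi=e_m^\top .
\]
The pair $(W,\psi)$ is observable, hence so is $(T,\psi)$. Therefore a vector $r$ as in Lemma~\ref{lem:robust} exists.

For a large positive multiple $\beta$ of $v_1$, put $\omega=\beta(\beta+1)$ and define the integer matrices
\begin{align*}
U&=\begin{bmatrix}\beta I+S\\e_m^\top\end{bmatrix},&
V&=\begin{bmatrix}(\beta+1)I-S&v\end{bmatrix},\\
g&=\begin{bmatrix}-\adj((\beta+1)I-S)\,v\\(\beta+1)^m\end{bmatrix},&
c&=\big[(-1)^{n-j}\beta^{j-1}\big]_{j=1}^n .
\end{align*}
Direct multiplication gives
\[
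cU=0,\qquad Vg=0,\qquad E:=VU=\omega I+E_1 .
\]
As $\beta\to\infty$, we have $g/\beta^m\to e_n$ and $c/\beta^m\to e_n^\top$. Consequently
\[
R:=\begin{bmatrix}U/\beta&g/\beta^m\end{bmatrix}\to I,\qquad
R^{-1}=\begin{bmatrix}\beta E^{-1}V\\ \beta^mc/(cg)\end{bmatrix}.
\]
For every $n\times n$ matrix $X$,
\begin{equation}\label{block}
\text{the leading $m\times m$ block of }R^{-1}XR\text{ is }E^{-1}VXU.
\end{equation}

\begin{Lemma}\label{lem:lattice}
Let $\beta$ be a sufficiently large multiple of $v_1$. If $X\in\R^{n\times n}$ and $Z=VXU$ is an integer matrix, there is $X'\in\Z^{n\times n}$ with $VX'U=Z$ and $\|X'-X\|\le n\beta^m$.
\end{Lemma}
\textit{Proof:} The last $m$ rows of $U$ form a triangular matrix with unit diagonal, so $U$ has an integer left inverse $U^L$.

Deleting the last column of $V$ leaves the minor $(\beta+1)^m$. Deleting column $m$ leaves a minor congruent to $\pm v_1$ modulo $\beta+1$. These two minors are coprime because $v_1$ divides $\beta$. A B\'ezout combination of the two adjugates, each padded with a zero row, is an integer right inverse $V^R$ of $V$.

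The integer matrix $X_0=V^RZU^L$ satisfies $V(X-X_0)U=0$. By \eqref{block}, $R^{-1}(X-X_0)R$ is supported on its last row and column. Since $Re_n$ is a multiple of $g$ and $e_n^\top R^{-1}$ is a multiple of $c$, we have $X-X_0=g\,l_1^\top+l_2\,c$ for some $l_1,l_2\in\R^n$. Take
\[
X'=X_0+g\rnd{l_1}^\top+\rnd{l_2}c .
\]
Then $VX'U=Z$, and $\|X'-X\|\le(n\|g\|+\|c\|)/2\le n\beta^m$ for large $\beta$. \eop

\textit{Proof of Theorem~\ref{thm:full}:} Fix an integer $J>2n/\varepsilon$, with $\varepsilon$ from Lemma~\ref{lem:robust}. Choose
\[
(Z,\theta,j)=\begin{cases}(E_1,\ 0,\ 2)&\text{for an integer gain},\\(-I,\ -1/\omega,\ 4)&\text{for a real gain}.\end{cases}
\]
The matrix $E^{-1}Z-\theta I$ equals $E^{-1}E_1$ in the first case and $\omega^{-1}E^{-1}E_1$ in the second. In both cases it is $\beta^{-j}(E_1+o(1))$.

Let $\beta$ be a positive multiple of $v_1$ nearest to $(D/(Jh))^{1/(m+j)}$, and let $\Gamma=J\beta^m+\theta$. Then $h\Gamma\beta^j\to D$ as $h\to0$, so
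\[
T':=\frac{E^{-1}Z-\theta I}{h\Gamma}\to T .
\]
By \eqref{block}, the real matrix
\[
X=R\begin{bmatrix}E^{-1}Z&\Gamma r\\ \Gamma\psi&\theta-2\Gamma\end{bmatrix}R^{-1}
\]
satisfies $VXU=Z$. Take $X'$ from Lemma~\ref{lem:lattice} and put $M=J\beta^mI+X'$. Using \eqref{block} again,
\[
R^{-1}\Big(\frac M\Gamma-I\Big)R=\frac{R^{-1}X'R-\theta I}{\Gamma}=\begin{bmatrix}hT'&r'\\ \psi'&\varphi'\end{bmatrix}.
\]
The entries of $(r',\psi',\varphi')$ differ from those of $(r,\psi,-2)$ by at most $(n+o(1))/J<\varepsilon$.

Set $\sigma_u=\kappa\Gamma/(h\,cg)$. In the coordinates $\xi=\Gamma\beta^{-m}R^{-1}\chi$, the controller \eqref{ctrl} without signal quantization is exactly \eqref{normal}. It is therefore stabilizing for small $h$. Finally, $\Gamma$, $\|M\|$, $\|g\|$ and $\|c\|$ are all $O(\beta^m)=O(h^{-m/(m+j)})$. \eop

\subsection{Trading states for height}
Additional states can carry out a multiplication by $h$ over several steps. With an integer gain, each state attenuates a signal by the factor $1/\Gamma$. With a real gain, $d$ extra states allow the fractional part of $\Gamma$ to be $\Gamma^{-d}$, and each further pair of states attenuates slow signals by $\Gamma^{-d-2}$.

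\begin{Theorem}\label{thm:int}
For every plant \eqref{plant} there are $C_0,h_0>0$ such that $H_\Z(h,N)\le C_0\,h^{-\mu/N}$ for all $h\le h_0$ and all $N\ge\mu+1$.
\end{Theorem}
\textit{Proof:} See Appendix B.

\begin{Theorem}\label{thm:real}
For every plant \eqref{plant} there are $C_0,h_0>0$ such that $H_\R(h,N)\le C_0\,h^{-24n^2/N^2}$ for all $h\le h_0$ and all $N\ge n$.
\end{Theorem}
\textit{Proof:} See Appendix C.

\begin{Corollary}\label{cor}
Let the plant be interlaced, and assume $n\ge3$ in the statements on real gains. For small $h$, no controller \eqref{ctrl} of order less than $n$ is stabilizing, and
\[
H_\Z(h,n)=\Theta\big(h^{-\frac{n-1}{n+1}}\big),\qquad H_\R(h,n)=\Theta\big(h^{-\frac{n-1}{n+3}}\big).
\]
With $\lambda=\log(1/h)$, uniformly in $N\ge n$,
\begin{align*}
\frac{n-1}{N+1}\,\lambda-O(1)&\le\log H_\Z(h,N)\le\frac{n-1}{N}\,\lambda+O(1),\\
\frac{n^2}{5N^2}\,\lambda-O(1)&\le\log H_\R(h,N)\le\frac{24n^2}{N^2}\,\lambda+O(1).
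\end{align*}
For each sufficiently large fixed bound on the height, the least stabilizing order is $\Theta(\lambda)$ with an integer gain and $\Theta(\sqrt\lambda)$ with a real gain. Here the constants also depend on that bound.
\end{Corollary}
\textit{Proof:} Apply Theorems~\ref{thm:lower}--\ref{thm:real} with $\nu=n-1$, $\mu\le n-1$ and $\eta=O(h)$. At $N=n$, the exponent in part 2) of Theorem~\ref{thm:lower} is $(n-1)/(n+3)$. For general $N$ it is at least $n^2/(5N^2)$, because $(n-1)(n-2)\ge2n^2/9$ and $(N-2)(N+3)\le25N^2/24$. The last claim follows by solving the displayed inequalities for $N$. \eop

\section{Evaluation}
Table~\ref{tab} compares the exponents at $N=n$. The results are asymptotic, and we have not optimized the constants or run simulations.

\begin{table}[h]
\centering
\caption{Exponent of $1/h$ in the height of a controller with $n$ states.}\label{tab}
\begin{tabular}{l|cccc}
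\hline\hline
 & $n=3$&$n=5$&$n=9$&general $n\ge3$\\ \hline
Scheme of \cite{source}, fixed $L$, unstable plant&$\ge2$&$\ge2$&$\ge2$&$\ge2$\\
Worst-case optimum, integer gain&$1/2$&$2/3$&$4/5$&$(n-1)/(n+1)$\\
Worst-case optimum, real gain&$1/3$&$1/2$&$2/3$&$(n-1)/(n+3)$\\
\hline\hline
\end{tabular}
\end{table}

The construction of Theorem~\ref{thm:full} can be followed by hand for the interlaced plant
\[
\frac{b(s)}{a(s)}=\frac1{s-1}+\frac{96}{s-3}+\frac{81}{s-5}.
\]
Equation \eqref{nominal} holds with $f^\star=(s+1)^4$, $p^\star=(s-2)(s-4)$, $d^\star=(787-353s)/3$ and $\kappa=-2/3$. Thus $D=1$ and $v=[-8,\ 6]^\top$. For $\beta$ divisible by $8$,
\[
U=\begin{bmatrix}\beta&0\\1&\beta\\0&1\end{bmatrix},\quad
V=\begin{bmatrix}\beta+1&0&-8\\-1&\beta+1&6\end{bmatrix},\quad
g=\begin{bmatrix}8\beta+8\\2-6\beta\\(\beta+1)^2\end{bmatrix},\quad
c=\begin{bmatrix}1&-\beta&\beta^2\end{bmatrix}.
\]
The height is $\Theta(\beta^2)$. Whatever rounding occurs in Lemma~\ref{lem:lattice}, the two controller zeros are exactly
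\[
z=1+\frac{k}{\Gamma(\omega+k)}\ \ \text{(integer gain)},\qquad
z=1+\frac{k}{\Gamma\omega(\omega+k)}\ \ \text{(real gain)},\qquad k\in\{2,4\}.
\]
They equal $1+(k+o(1))h$ when $h\sim1/(J\beta^4)$ and $h\sim1/(J\beta^6)$, respectively. This gives the exponents $1/2$ and $1/3$.

For the DC motor in \cite{source}, the tabulated sufficient values of $\Lambda$ decrease as $h$ decreases from $0.083$ to $0.01$. This trend cannot continue to $h=0$. The motor has a pole at the origin, so Remark~\ref{rem:source} forces $\Lambda\ge(1+o(1))/(143.82\,h)$ for the observer gain used there.

\section{Conclusions}
For SISO plants and the re-encryption interface of \cite{source}, we determined the worst-case growth of the height of an $n$-state stabilizing controller under fast sampling. The exponent can be lowered to $(n-1)/(n+1)$ with an integer gain and, for $n\ge3$, to $(n-1)/(n+3)$ with a real gain. Neither value can be improved. For $N>n$, our bounds differ by one state for integer gains and by a constant factor in the exponent for real gains. Closing these gaps remains open, as does a joint bound on coefficient size and signal resolution.

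\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:robust}}
It suffices to prove stability eventually along every sequence with $h\to0$ and $(T',r',\psi',\varphi')\to(T,r,\psi,-2)$. The closed-loop characteristic polynomial has degree $2m+2$ and equals
\begin{align*}
\Delta(w)={}&\det(wI-hA_h)\big[(w-\varphi')\det(wI-hT')-\psi'\adj(wI-hT')r'\big]\\
&-\kappa\,C\adj(wI-hA_h)B_h\,\det(wI-hT').
\end{align*}
Comparing the coefficients of $s^{2m}$ in \eqref{nominal} gives $-\psi r-\kappa CB=1$. Hence, coefficientwise,
\[
\Delta(w)\to w^{2m}(w^2+2w-\psi r-\kappa CB)=w^{2m}(w+1)^2 .
\]
Two closed-loop eigenvalues therefore tend to $z=0$. On the other hand,
\begin{align*}
h^{-2m}\Delta(hs)={}&a_h(s)\big[h(hs-\varphi')\det(sI-T')-\psi'\adj(sI-T')r'\big]\\
&-\kappa\,b_h(s)\det(sI-T')\ \to\ f^\star(s).
\end{align*}
By Hurwitz's theorem, $2m$ further eigenvalues have the form $z=1+h(s_i^\star+o(1))$, where $s_i^\star$ runs over the zeros of $f^\star$ with multiplicity. Since $\operatorname{Re}s_i^\star<0$, they eventually satisfy $|z|<1$. This accounts for all eigenvalues. \eop

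\subsection*{B. Proof of Theorem~\ref{thm:int}}
Choose real $\delta_i,\pi_i$ such that
\[
f=a\Big(s^\mu+\sum_{i<\mu}\delta_is^i\Big)-b\sum_{i\le\mu}\pi_is^i
\]
is Hurwitz. Take $h$ so small that $\lambda=\log(1/h)\ge\mu+1$. At $N=\lceil\lambda\rceil$ we have $h^{-\mu/N}\le e^\mu$. By monotonicity in $N$, it suffices to treat $\mu+1\le N\le\lceil\lambda\rceil$.

\emph{Construction.} For an integer $J\ge2$, let $\Gamma=\lceil Jh^{-\mu/N}\rceil$. Then $h\Gamma\le2Jh^{1/(\mu+1)}\le1$ for small $h$. For $0\le i\le\mu$, let $j_i$ be the largest integer with
\[
\tau_i:=\Gamma^{N-j_i}h^{\mu-i}\ge J .
\]
Then $\tau_i<J\Gamma$. The inequalities $\Gamma^Nh^\mu\ge J$, $h\Gamma\le1$ and $\Gamma\ge J>1$ give, in turn, $j_0\ge0$, $j_{i+1}>j_i$ and $j_\mu=N-1$.

Put $\gamma_j=\Gamma$ for $j\in\{j_0,\dots,j_{\mu-1}\}$ and $\gamma_j=0$ otherwise. Define $M,g,c$ by
\begin{gather*}
\Gamma\chi_j^+=\gamma_j\chi_j+\chi_{j+1}\quad(0\le j<N),\\
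\chi_N:=y-\sum_{i<\mu}\rnd{\tau_i\delta_i}\chi_{j_i},\qquad u=\sum_{i\le\mu}\rnd{\tau_i\pi_i}\chi_{j_i},
\end{gather*}
where $\chi_N$ is an abbreviation and not a state. The height is $O(J\Gamma)$. It remains to show that some fixed $J$ gives stability for all small $h$ and all $N$ in the stated range.

\emph{Stability.} Suppose not. Then there is a sequence of these controllers with $J\to\infty$, $h\to0$ and $h\Gamma\le1$, each having a closed-loop eigenvalue $z$ with $|z|\ge1$. An eigenvector $(x,\chi)$ satisfies $\chi_{j+1}=(\Gamma z-\gamma_j)\chi_j$. With $\xi=\Gamma^Nh^\mu z^{N-\mu}\chi_0$, this gives
\[
\chi_N=s^\mu\xi,\qquad\tau_i\chi_{j_i}=s^iz^{-k_i}\xi,\qquad k_i=N-\mu-j_i+i\in[1,N].
\]
Hence $(x,\xi)\ne0$, $Cx=\hat d\,\xi$ and $(sI-A_h)x=B_h\hat p\,\xi$, where
\[
\hat d=s^\mu+\sum_{i<\mu}\frac{\rnd{\tau_i\delta_i}}{\tau_i}s^iz^{-k_i},\qquad
\hat p=\sum_{i\le\mu}\frac{\rnd{\tau_i\pi_i}}{\tau_i}s^iz^{-k_i}.
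\]
The determinant $a_h(s)\hat d-b_h(s)\hat p$ of this linear system vanishes. Since $|z^{-k_i}|\le1$, it equals $s^{n+\mu}$ plus lower powers of $s$ with bounded coefficients. So $s$ is bounded along the sequence.

By \eqref{outside} and $Nh\to0$, each $z^{-k_i}$ tends to $1$. The rounded ratios tend to $\delta_i$ and $\pi_i$ because $\tau_i\ge J$. A limit point of $s$ is thus a zero of $f$, and its real part is nonnegative by \eqref{outside}. This is a contradiction. \eop

\subsection*{C. Proof of Theorem~\ref{thm:real}}
For $n\le N<24n$, Theorem~\ref{thm:int} suffices, since $\mu/N\le24n^2/N^2$. For $N\ge24n$, the integer $d=\lfloor N/(4n)\rfloor$ satisfies $d\ge6$ and $d\ge3N/(14n)$, so $1/d^2\le24n^2/N^2$. It is therefore enough to prove
\[
H_\R(h,4dn)=O\big(h^{-1/d^2}\big)\quad\text{uniformly in }d\ge6 .
\]
Let $\lambda=\log(1/h)\ge36$. As in Appendix B, monotonicity allows us to assume $d\le\lceil\sqrt\lambda\rceil$.

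\emph{Parameters.} For an integer $J\ge4$, let $\Gamma_0=\lceil Jh^{-1/d^2}\rceil$. Let $\Gamma\in(\Gamma_0,\Gamma_0+1)$ solve
\[
\Gamma-\Gamma_0=\Gamma^{-d}.
\]
Then $J\le\Gamma\le2Jh^{-1/d^2}$. Let $\ell$ be the least integer with $\tau:=h\Gamma^\ell\ge J$. We have $\tau<J\Gamma$ and $\ell\le d^2$. When $h$ is small in terms of $J$,
\[
\ell\ge\frac{\lambda}{\log(2J)+\lambda/d^2}\ge\min\Big\{\frac{d^2}2,\ \frac{\lambda}{2\log(2J)}\Big\}\ge2d+5 .
\]
Write $\ell-1=j(d+2)+i$ with $0\le i\le d+1$. Then $2\le j\le d-2$, and
\begin{equation}\label{hsmall}
h<J\,\Gamma^{-j(d+2)}.
\end{equation}

\emph{Construction.} We use three scalar blocks with input $\upsilon$. Their transfer functions are written in the variable $\zeta=\Gamma z$.
\begin{itemize}
\item A delay $\Gamma\phi^+=\upsilon$, with output $\phi$ and transfer function $1/\zeta$.
\item An attenuator $\Gamma\phi_1^+=\upsilon$, $\Gamma\phi_2^+=\upsilon-\Gamma_0\phi_1$, with output $\phi_2$ and transfer function
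\[
(\zeta-\Gamma_0)/\zeta^2=\Gamma^{-d-2}(1+\Gamma^{d+1}w)z^{-2}.
\]
\item An accumulator $\Gamma\phi_0^+=\Gamma_0\phi_0+\phi_d+\upsilon$, $\Gamma\phi_k^+=\phi_{k-1}$ for $1\le k\le d$, with output $\phi_0$. Its transfer function is the reciprocal of
\[
\zeta-\Gamma_0-\zeta^{-d}=\Gamma w(1+\vartheta),\qquad\vartheta=\Gamma^{-d-1}(z^{-1}+\dots+z^{-d}).
\]
For $|z|\ge1$ we have $|\vartheta|\le1/J$.
\end{itemize}
A cascade of $i$ delays, $j$ attenuators and one accumulator has $i+2j+d+1\le4d$ states.

Choose a rational $K$ and a real $L$ such that $A+BK$ and $A-LC$ are Hurwitz, and put $A_c=A+BK-LC$. Use $n$ copies of the cascade, with output vector $\xi$ and input vector $\rnd{\tau A_c}\xi+\rnd{\tau L}y$. Set $u=K\xi$, absorbing the denominator of $K$ in $\sigma_u$. This controller has at most $4dn$ states and height $O(J\Gamma)$.

\emph{Stability.} Suppose that no fixed $J$ gives stability for all small $h$ and all $d$ in the stated range. Then there is a sequence of these controllers with $J\to\infty$, $h\to0$ and $j\ge2$, each having a closed-loop eigenvalue $z$ with $|z|\ge1$. Since $z\ne0$, all components of an eigenvector are determined linearly by $(x,\xi)$. So $(x,\xi)\neq0$, and the block equations give
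\begin{equation}\label{eig}
s\begin{bmatrix}x\\ \xi\end{bmatrix}=
\begin{bmatrix}A_h&B_hK\\ \Phi\hat LC&\Phi\hat A_c\end{bmatrix}\begin{bmatrix}x\\ \xi\end{bmatrix},\qquad
\Phi=\frac{(1+\Gamma^{d+1}w)^j}{z^{2j+i}(1+\vartheta)} .
\end{equation}
Here $\hat A_c=\rnd{\tau A_c}/\tau\to A_c$ and $\hat L=\rnd{\tau L}/\tau\to L$. In particular, $|s|\le C_1\max\{1,|\Phi|\}$ for a constant $C_1$.

If $\Gamma^{d+1}|w|\le1$, then $|\Phi|\le2^{j+1}$. Otherwise, $|w|\le2|z|$ and \eqref{hsmall} give
\[
|\Phi|\le4^j\Gamma^{j(d+1)}|w|\le J(4/\Gamma)^j|s|\le16|s|/J .
\]
Once $J>16C_1$, it follows in both cases that $|s|\le C_12^{j+1}$. By \eqref{hsmall} and $J\le\Gamma$,
\[
j\,\Gamma^{d+1}|w|\le C_1\,j\,2^{j+1}\,\Gamma^{-(j-1)(d+2)}\le C_1\,j\,2^{j+1}J^{-8(j-1)}\to0,
\]
uniformly in $j\ge2$. Also $(2j+i)|w|\le3j\Gamma^{d+1}|w|\to0$. Hence $\Phi\to1$, and $s$ is bounded.

By \eqref{eig} and \eqref{outside}, a limit point of $s$ is an eigenvalue of $\left[\begin{smallmatrix}A&BK\\LC&A_c\end{smallmatrix}\right]$ with nonnegative real part. This matrix is Hurwitz by the separation principle, which is a contradiction. \eop

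\end{document}
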